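# The cost of recycling samples in adaptive stratified sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive stratified sampling methods for expensive models use every evaluation twice: to decide how the strata are refined and sampled, and in the final average. Their accuracy is commonly judged by the variance formula for a fixed stratification. We ask how large the true error is for the greedy method with hybrid allocation of Pettersson and Krumscheid. With a budget $N$ and a positive share of proportional allocation, the root mean squared error is $O(N^{-1/4})$ for every bounded integrand. We prove that the exponent $1/4$ cannot be improved in any dimension $n\ge2$, so the method can converge more slowly than plain Monte Carlo. This happens even for the exponential of a linear function. For $n\ge5$ and every hybrid parameter, the error has order $N^{-1/4-1/n}$ along an unbounded sequence of budgets, while the reported standard error has order $N^{-1/2-1/(2n)}$. For a jump across a straight line in the unit square, a second mechanism produces errors of order almost $N^{-2/3}$, against a reported order of almost $N^{-1}$.

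## 1 Introduction

When a model is expensive to evaluate, an adaptive sampling method should make use of every sample it has paid for. The method of Pettersson and Krumscheid [12] is built on this principle. In each iteration it performs the bisection that most reduces the estimated variance and passes the existing samples on to the two new strata. It then adds samples according to a mixture of proportional and optimal allocation. Its authors point out that the estimator need not be unbiased for a finite budget. They state that it is asymptotically unbiased, and they measure its performance by a ratio of variances.

A bias can tend to zero and still be much larger than the standard error. Each data-driven decision slightly distorts the sample mean of one stratum, and a budget of $N$ samples pays for about $\sqrt N$ bisections. The question studied here is whether these distortions cancel or accumulate. In particular, is the method always at least as accurate as Monte Carlo sampling, up to a constant factor?

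Earlier work leaves this open. For a fixed stratification, Étoré and Jourdain [7] prove a central limit theorem with the optimal variance under adaptive allocation. The finite-sample bias of pooled means [14, 15] is therefore asymptotically harmless in that setting. Carpentier and Munos [3] also adapt the partition, but they bound the pseudo-risk, which is the fixed-design variance formula evaluated at the final design. Krumscheid and Pettersson [8] and Chopin, Wang and Gerber [5] draw fresh samples after choosing the strata. In survey sampling, McConville and Toth [10] prove consistency for post-strata given by a regression tree fitted to the same sample. General bounds on selection bias are given by Russo and Zou [13]. Cattaneo, Klusowski and Tian [4] show that regression trees can converge slowly at individual points because of very unbalanced splits. That effect is absent here, since all cuts are at midpoints and the target is a global mean.

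We show that the distortions can accumulate almost without cancellation. A standard counting argument bounds the mean squared error with $K$ strata by a multiple of $K/N$, for any splitting rule. Our main result is that the variance minimizing rule comes within an arbitrarily small power of $K$ of this bound. The cause is a tie between two bisection planes. Sampling noise breaks the tie, and the same noise then enters the estimate. We also show that the allocation rule causes a systematic error for the indicator of a half-plane, by abandoning strata that the jump barely touches. To our knowledge, these are the first results showing that recycling samples worsens the convergence exponent of adaptive stratified sampling.

Section 2 defines the estimator and proves the upper bound. Section 3 treats the error due to the choice of bisection plane, and Section 4 the error due to the allocation. Section 5 records how the bias can be removed, and Section 6 concludes.

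## 2 Stratified sampling estimators with recycled samples

### 2.1 Basic definitions and properties

Let $Y$ be uniform on $\mathfrak U=[0,1)^n$, and let $Q=f(Y)$ have mean $\mu$. For $S\subset\mathfrak U$, let $p_S$ be its volume, and let $\mu_S$ and $\sigma_S$ be the mean and standard deviation of $Q$ given $Y\in S$. For a stratification $\mathcal S$ and $\alpha\in[0,1]$, put $m=\sum_Sp_S\sigma_S$. The hybrid sampling rates and the variance constant of [12] are

$$
q_S=p_S\Big(1-\alpha+\alpha\frac{\sigma_S}{m}\Big),\qquad
C_\alpha(\boldsymbol\sigma)=\sum_{S\in\mathcal S}p_SF(\sigma_S,m),\qquad
F(s,m)=\frac{ms^2}{\alpha s+(1-\alpha)m}.\tag{1}
$$

With fixed strata and $Nq_S$ samples in $S$, the stratified estimator has variance $C_\alpha/N$. We also set

$$
\kappa=\sum_Sp_S\,\partial_mF(\sigma_S,m),\qquad \Phi(s)=F(s,m)+\kappa s .
$$

Hats denote the same quantities computed from empirical means and standard deviations. The constants implied by $O$, $\lesssim$ and $\asymp$ are deterministic and independent of the budget.

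**Lemma 1.** *Let $m>0$.*

1. *We have $\partial C_\alpha/\partial\sigma_S=p_S\Phi'(\sigma_S)$. The function $\Phi$ is convex, and $\min(s,m)\le\Phi'(s)\le2m/\alpha$.*
2. *Suppose that two stratifications have the same strata and standard deviations outside a set $A$. If the volume-weighted mean of the standard deviations of the second over $A$ exceeds the largest standard deviation of the first in $A$, then the second has the larger $C_\alpha$.*
3. *Moving the variances of two strata of equal volume towards each other, with their sum fixed, does not decrease $C_\alpha$.*

*Proof.* Put $z=\alpha s+(1-\alpha)m$. Then $\partial_sF=ms(z+(1-\alpha)m)/z^2$ lies between $\min(s,m)$ and $m/\alpha$, and $\partial_mF=\alpha s^3/z^2$ lies between $0$ and $s/\alpha$. Moreover, $F$ is convex in $s$. This gives the first claim. The second follows from Jensen's inequality and monotonicity in both arguments.

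For the third, the derivative of $F$ with respect to $s^2$ is $m/(2z)+(1-\alpha)m^2/(2z^2)$, which is nonincreasing in $s$. Thus both $s$ and $F$ are concave in $s^2$. The move decreases neither $m$ nor, for fixed $m$, the sum in (1). ∎

### 2.2 Stratification algorithm

Fix an initial sample size $N_0$ and a sampling constant $c>0$. The budget of iteration $K$ is

$$N(K)=N_0+c(1+2+\dots+K).$$

**Algorithm 1.** Start from $\mathcal S_1=\{\mathfrak U\}$. For $K=1,2,\dots$:

1. Compute $\hat q_S$ from the samples present. Add independent uniform samples to each $S\in\mathcal S_K$ until its sample size $N_S$ is at least $\max\{1,N(K)\hat q_S\}$.
2. Report $\hat Q_K=\sum_Sp_S\hat\mu_S$ and $\hat V_K=C_\alpha(\hat{\boldsymbol\sigma})/N(K)$.
3. Among all midpoint bisections of one stratum along one coordinate, choose one that minimizes $C_\alpha(\hat{\boldsymbol\sigma})$ for the refined stratification. This defines $\mathcal S_{K+1}$. The two halves inherit the samples that they contain.

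We set $\hat\sigma_S=0$ if $N_S<2$, and $\hat q_S=p_S$ and $C_\alpha=0$ if $\hat m=0$.

This is the method of [12] with hyperrectangles, batches of size $cK$, and the first allocation rule in Section 4.3 of that paper. We fix three details. The running total in that rule is the sum of the nominal batch sizes, so the number of evaluations is at least $N(K)$. We do not cap the number of samples that one stratum receives in one iteration. We impose no minimum sample size for splitting.

### 2.3 A Poisson representation

Let $\Pi$ be a Poisson process of unit intensity on $\mathfrak U\times(0,\infty)$, and call the last coordinate of a point its height. Give each stratum $S$ a *level* $t$, and let its samples be the points of $\Pi$ in $S\times(0,t]$. Adding a sample means raising the level to the next point over $S$. After a bisection, both halves keep the level of the parent.

By the strong Markov property, the part of $\Pi$ above the current levels is again Poisson given the past. Hence this construction has the law of Algorithm 1.

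For a fixed set $R$, the points over $R$, ordered by height, are independent and uniform in $R$. Every statistic that the algorithm computes on $R$ uses an initial segment of this sequence. Estimates that are uniform over initial segments therefore hold whatever the algorithm has decided.

### 2.4 An error bound for arbitrary splitting rules

The following bound uses the usual counting argument for data-dependent partitions; compare [11, 13]. It covers hyperrectangles with $M=n$ and simplices with $M=n(n+1)/2$.

**Theorem 1.** *Let $f$ take values in an interval of length one. Consider a procedure that starts from a fixed stratification, samples uniformly in its current strata, and bisects a stratum along one of at most $M$ planes determined by that stratum. Suppose that it ends with $K$ strata and $N_S\ge\vartheta p_SN$ for all $S$, where $\vartheta>0$. Then*

$$
\mathbb E(\hat Q-\mu)^2\le\frac{K\log(12M)}{\vartheta N}.\tag{2}
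$$

*In particular, Algorithm 1 with $\alpha<1$ has root mean squared error $O(N(K)^{-1/4})$.*

*Proof.* Let $e_S(k)$ be the average of $f-\mu_S$ over the first $k$ points over $S$, and put

$$Z_S=\vartheta p_SN\sup_{k\ge\vartheta p_SN}e_S(k)^2 .$$

The averages form a reverse martingale. Doob's inequality and Hoeffding's lemma give $\mathbb P(Z_S>z)\le2e^{-2z}$, so $\mathbb Ee^{Z_S}\le3$. The variables $Z_S$ belonging to one fixed stratification are independent.

Encoding the bisection trees and the chosen planes shows that at most $(4M)^K$ stratifications can occur. Jensen's inequality gives

$$\mathbb E\max_{\mathcal S}\sum_{S\in\mathcal S}Z_S\le K\log(12M).$$

Finally, $(\hat Q-\mu)^2\le\sum_Sp_Se_S(N_S)^2\le\sum_SZ_S/(\vartheta N)$. For Algorithm 1, take $\vartheta=1-\alpha$ and use $K\le\sqrt{2N(K)/c}$. ∎

This confirms asymptotic unbiasedness for bounded integrands. The proof allows no cancellation between strata, so one might expect it to lose a factor $K$. The next section shows that it can lose almost nothing.

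## 3 Error due to the choice of bisection plane

### 3.1 A family of integrands

Fix integers $n\ge2$ and $r\ge4$, let $\theta=2^{-1/r}$, and let $a>0$. For $d=nk+j$ with $k\ge0$ and $1\le j\le n$, put $\rho_d(y)=1$ if the $(k+1)$-th binary digit of $y_j$ is one, and $\rho_d(y)=-1$ otherwise. Define

$$
f=\exp\Big(\sum_{d\ge1}w_d\rho_d\Big),\qquad w_{nk+j}=a\,\theta^{(n-1)k+\max(j-2,0)}.\tag{3}
$$

Thus $w_{d+1}=w_d$ if $d\equiv1\pmod n$, and $w_{d+1}=\theta w_d$ otherwise. The function $f$ is bounded and, in general, jumps across dyadic hyperplanes. For $r=n-1$, however, it is a constant multiple of

$$\exp\big(4a(y_1+y_2+\theta y_3+\dots+\theta^{n-2}y_n)\big).$$

**Theorem 2.** *Let $\alpha\in[0,1]$ and $c>0$, let $a$ be sufficiently small in terms of $n$ and $r$, and put*

$$\beta=\frac{n-1}{nr}<\frac14 .$$

*Let $K_\ell$ be any integers with $\frac32\,2^{n\ell}\le K_\ell\le2^{n\ell+1}$. There is an event $\mathcal A$, with $\mathbb P(\mathcal A)\to1$ as $N_0\to\infty$, on which the following holds almost surely for all large $\ell$. With $K=K_\ell$ and $N=N(K)$, Algorithm 1 has used $O(N)$ evaluations of the integrand (3), and*

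$$
\mu-\hat Q_K\asymp N^{-1/4-\beta},\qquad \hat V_K^{1/2}\asymp N^{-1/2-\beta/2}.
$$

The proof occupies the rest of this section. We first show that the run is almost deterministic, apart from the choice between the first two coordinates. We then compute the effect of that choice.

### 3.2 Growth of the stratification

Put $\gamma_d=\tanh w_d$. On a dyadic box $R$ obtained by fixing the digits in a set $D$,

$$
f=\mu_R\prod_{d\notin D}(1+\gamma_d\rho_d),\qquad
\sigma_R^2=\mu_R^2\Big(\prod_{d\notin D}(1+\gamma_d^2)-1\Big).\tag{4}
$$

In particular, $|f-\mu_R|\lesssim\sigma_R$ on $R$. As $a\to0$, we have $\sigma_R^2=(1+O(a))\sum_{d\notin D}w_d^2$ uniformly in $R$.

Call $R$ *regular of depth $d$* if $D=\{1,\dots,d\}$, or if $d\equiv1\pmod n$ and $D=\{1,\dots,d-1,d+1\}$. Then $\sigma_R=\mu_Rs_d$, where $s_d$ depends only on the depth. A cut of $R$ is *correct* if it fixes a digit of weight $w_{d+1}$. Its halves are then regular of depth $d+1$. Any other cut fixes a digit of weight at most $\theta w_{d+1}$.

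Let $u_d^2=\sum_{e>d}w_e^2$, so that $s_d/u_d\to1$. From $\theta w_e\le w_{e+1}\le w_e$ and $u_d-u_{d+1}=w_{d+1}^2/(u_d+u_{d+1})$ we obtain

$$
u_d\asymp w_{d+1}\asymp u_d-u_{d+1},\qquad u_{d+1}\ge\theta u_d,\qquad
u_{d+1}-u_{d+2}\le\theta^{-1}(u_d-u_{d+1}),\tag{5}
$$

with constants independent of $a$.

Put $k_R=(N_0p_R+c/p_R)/60$, and fix a small $\epsilon_0>0$. Let $\mathcal A$ be the event that the following holds for every box $R$ that is regular or a half of a regular box, and for every $k\ge k_R$:

- the empirical standard deviation of the first $k$ points over $R$ is within a factor $1\pm\epsilon_0$ of $\sigma_R$;
- each half of $R$ contains at least $k/3$ of these points.

There are $O(2^d)$ such boxes of volume $2^{-d}$. By Hoeffding's inequality, for some $c'>0$,

$$\mathbb P(\mathcal A^c)\lesssim\sum_{d\ge0}2^d\exp\big(-c'(N_02^{-d}+c2^d)\big).$$

The constants do not depend on $N_0$, so this tends to zero as $N_0\to\infty$.

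**Lemma 2.** *Let $a$ and $\epsilon_0$ be sufficiently small. On $\mathcal A$, whenever $2^d\le K<2^{d+1}$, all strata of $\mathcal S_K$ are regular of depth $d$ or $d+1$, and step 3 applies a correct cut to a stratum of depth $d$. Moreover, $\frac45\le\hat q_S/p_S\le\frac54$, and every box $R$ examined in step 3 holds at least $k_R$ samples.*

*Proof.* We use induction on $K$. For $K=1$ we have $\hat q_S=p_S$. For $K>1$, each stratum starts the iteration with at least $k_S$ samples. Its empirical standard deviation is then $u_d$ or $u_{d+1}$, up to a factor $1+O(a+\epsilon_0)$. Since $\theta>4/5$, the bounds on $\hat q_S$ follow.

As $K\ge1/(2p_S)$, step 1 yields $N_S\ge(N_0p_S+c/p_S)/10$. Hence each half $R$ of $S$ holds at least $k_R$ samples.

We now apply Lemma 1(2) twice. First, by (5), the standard deviations produced by an incorrect cut exceed those produced by a correct cut of the same stratum by a fixed factor. So the chosen cut is correct.

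Second, let $T$ have depth $d$ and $T'$ have depth $d+1$. Up to factors $1+O(a+\epsilon_0)$, cutting $T$ makes all standard deviations in $T\cup T'$ equal to $u_{d+1}$. Cutting $T'$ gives them the mean

$$\tfrac23u_d+\tfrac13u_{d+2}\ \ge\ u_{d+1}+\tfrac13(2-\theta^{-1})(u_d-u_{d+1}).$$

This is again larger by a fixed factor, so $T'$ is not cut. ∎

### 3.3 Splitting times and sample sizes

From now on we work on $\mathcal A$. Put

$$L=2^{n\ell},\qquad \gamma=\gamma_{n\ell+1}\asymp L^{-\beta},\qquad \eta=\sqrt{(\log L)/L}.$$

We call the $L$ regular boxes of depth $n\ell$ *cubes*. By Lemma 2 they form $\mathcal S_L$. Each cube $T$ is cut along the first or second coordinate, at an iteration $\tau_T\in[L,2L)$. All pathwise estimates below hold almost surely for all large $\ell$, uniformly over the cubes.

Consider the boxes $R$ of volume $2^{-d}$ in the definition of $\mathcal A$, and all $k\ge k_R$. Exponential tail bounds and the Borel–Cantelli lemma show that, almost surely for large $d$, the first $k$ points over $R$ satisfy

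$$
\frac{\hat\sigma_R}{\sigma_R}=1+O\big(\sqrt{d2^{-d}}\big),\qquad
\text{height of the $k$-th point}=\frac{k}{p_R}\Big(1+O\big(\sqrt{d2^{-d}}\big)\Big).\tag{6}
$$

For $K\asymp L$, these relative errors are $O(\eta)$, and all standard deviations have order $\gamma$.

The algebraic choice of $\theta$ is used to show that few cubes have nearly equal means.

**Lemma 3.** *For $x\ge L^{-1/2}$, at most $O(xL)$ cubes $T$ have $\log\mu_T$ in a given interval of length $x$.*

*Proof.* Fix the digits of the first coordinate and put $I=(n-1)\ell$. On the remaining $2^I$ cubes, $\log\mu_T$ equals a constant plus $a\sum_{i<I}\pm\theta^i$. Two such values differ by $2az$, where $z=\sum_{i<I}\epsilon_i\theta^i$ and the $\epsilon_i\in\{0,\pm1\}$ are not all zero.

The number $\theta^{1-I}z$ lies in $\mathbb Z[2^{1/r}]$. It is nonzero, because $2^{1/r}$ has degree $r$ and a nonempty signed sum of distinct powers of two cannot vanish. Its norm therefore has modulus at least one, while each conjugate has modulus at most $\theta^{1-I}/(1-\theta)$. Hence $|z|\ge(1-\theta)^{r-1}2^{1-I}$.

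The interval thus contains a fraction $O(x+2^{-I})$ of the values, and $2^{-I}\le L^{-1/2}$. ∎

We compare the algorithm with an ideal run that uses exact standard deviations and cuts the cubes along the first coordinate, in a fixed order of nonincreasing mean. Let $\tau_T^*\in[L,2L)$ be the iteration at which it cuts $T$. Let $m^*(K)$, $\kappa^*(K)$ and $\Phi^*_K$ refer to its stratification at iteration $K$. Both $m^*$ and $\kappa^*$ change by $O(\gamma/L)$ per iteration.

Either correct cut of $T$ gives halves with standard deviations $\sigma_T^\pm=(1\pm\gamma)\mu_Ts_{n\ell+1}$. With $\Lambda^*(s,K)=N(K)(1-\alpha+\alpha s/m^*(K))$, define

$$
t_T=\Lambda^*(\sigma_T,\tau_T^*),\qquad t_T^0=\Lambda^*(\sigma_T,K_\ell),\qquad
t_T^\pm=\max\{t_T,\Lambda^*(\sigma_T^\pm,K_\ell)\}.
$$

These numbers are deterministic and have order $L^2$. They satisfy $1\le t_T^+/t_T^-\le(1+\gamma)/(1-\gamma)$.

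**Lemma 4.** *We have $\tau_T=\tau_T^*+O(\eta L)$. For $L\le K\le2L$, both $\hat m-m^*(K)$ and $\hat\kappa-\kappa^*(K)$ are $O(\gamma\eta)$. Up to factors $1+O(\eta)$:*

- *the level of $T$ when it is cut is $t_T$;*
- *when $\hat Q_{K_\ell}$ is reported, an uncut cube has level $t_T^0$, and the halves of a cut cube have levels $t_T^\pm$.*

*Proof.* Let $T$ be a stratum of depth $d\in\{n\ell-1,n\ell\}$. Cutting it changes $\hat m$ by $O(\gamma/L)$. The function $F$ is homogeneous of degree two, so its second derivatives are $O(1)$ at arguments of order $\gamma$. By Taylor's formula, the cut reduces the empirical variance constant by

$$
p_T\Big[\hat\Phi(\hat\sigma_T)-\tfrac12\hat\Phi(\hat\sigma_{T^+})-\tfrac12\hat\Phi(\hat\sigma_{T^-})+O(\gamma^2/L)\Big].\tag{7}
$$

For a correct cut, (6) shows that the bracket equals $G(\mu_T)+O(\gamma^2\eta)$, where

$$G(x)=\hat\Phi(xs_d)-\tfrac12\sum_\pm\hat\Phi\big(x(1\pm\gamma_{d+1})s_{d+1}\big).$$

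Since $(1+\gamma_{d+1})s_{d+1}\le s_d$, convexity gives $G'(x)\ge(s_d-s_{d+1})\hat\Phi'(xs_d)\gtrsim\gamma^2$ for $x\asymp1$. Thus strata of depth $d$ are cut in order of decreasing mean, except when their means differ by $O(\eta)$. Lemma 3 now gives $\tau_T=\tau_T^*+O(\eta L)$.

At any iteration, the actual and ideal runs therefore disagree about whether a cube has been cut for only $O(\eta L)$ cubes. With (6), this gives the estimates for $\hat m$ and $\hat\kappa$.

We also need the iteration at which $T$ is created. Every cube created no later than $T$ has mean at least $\mu_T(1-O(\gamma))$, by the ordering of the parents. By Lemma 3 there are at most $\tau_T^*-L+O(\gamma L)$ such cubes. They are created in pairs, starting at iteration $L/2$. Hence $T$ exists by iteration $(\frac12+o(1))\tau_T$.

For a stratum $S\in\mathcal S_K$ and $K'\le K$, let $S'$ be the stratum of $\mathcal S_{K'}$ containing it. Put $\Lambda(K')=N(K')\hat q_{S'}/p_{S'}$. The level of $S$ after step 1 is the largest, over $K'\le K$, of the heights of the $\lceil p_{S'}\Lambda(K')\rceil$-th point over $S'$.

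By Lemma 2 and (6), indices $K'\le2K/3$ do not attain this maximum for large $K$, because $\frac54\cdot\frac49<\frac45$. So for $K\asymp L$ the level is

$$
(1+O(\eta))\max_{2K/3<K'\le K}\Lambda(K').\tag{8}
$$

Refinement never increases the exact value of $m$. Hence, up to factors $1+O(\eta)$, the function $\Lambda(K')$ increases as long as $S'$ stays the same.

For $K=\tau_T$, the cube $T$ is a stratum throughout the range in (8). The same holds for an uncut cube at $K=K_\ell\ge3L/2$. This gives the levels $t_T$ and $t_T^0$. A half of $T$ has the larger of its inherited level and the levels demanded later, which gives $t_T^\pm$. ∎

### 3.4 The choice between two tied planes

For a function $g$ with integral zero that vanishes outside one cube, put

$$W(g,t)=\sum_{(y,s)\in\Pi,\ s\le t}g(y).$$

For any deterministic family of $O(L)$ such functions, almost surely for large $\ell$,

$$
|W(g,t)-W(g,t')|\lesssim\|g\|_\infty\big(\eta\sqrt{|t-t'|}+\log L\big),\qquad 0\le t,t'\le L^3.\tag{9}
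$$

To see this, apply Bernstein's inequality and Borel–Cantelli to heights that are multiples of $L$. Between consecutive multiples, each cube has $O(\log L)$ points.

Fix a cube $T$, and write $x_j=\rho_{n\ell+j}$ for $j=1,2$. By (4), on $T$ we have

$$f=\mu_T(1+\gamma x_1)(1+\gamma x_2)(1+\xi).$$

Under the uniform law on $T$, the function $\xi$ is centred and independent of $x_1,x_2$. It satisfies $|\xi|\lesssim\gamma$ and $\omega:=\mathbb E\xi^2\asymp\gamma^2$. Put

$$\zeta_1=\xi+\gamma x_2(1+\xi),\qquad \zeta_2=\xi+\gamma x_1(1+\xi),\qquad v=\mathbb E\zeta_j^2 .$$

On the half $T_j^\pm=T\cap\{x_j=\pm1\}$, the deviation of $f$ from its mean is $\mu_T(1\pm\gamma)\zeta_j$.

Define deterministic numbers $A,h,B,b$ by

$$
A(1\pm h)=\sigma_T^\pm\,(\Phi^*_{\tau_T^*})'(\sigma_T^\pm),\qquad
B(1\pm b)=\mu_T(1\pm\gamma)/t_T^\pm .
$$

Then $A\asymp\gamma^2$, $h=O(\gamma)$, $B\asymp L^{-2}$ and $0\le b\le\gamma$. On $T$, put

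$$
\psi=(1+hx_2)(\zeta_2^2-v)-(1+hx_1)(\zeta_1^2-v),\qquad \phi_j=B(1+bx_j)\zeta_j,\tag{10}
$$

and extend these functions by zero. Let $Z_T=W(\psi,t_T)$ and

$$
X_T^{(j)}=\sum_\pm B(1\pm b)\,W(\zeta_j\mathbf 1_{T_j^\pm},t_T^\pm).
$$

Set $X_T=X_T^{(1)}$ if $Z_T>0$, and $X_T=X_T^{(2)}$ otherwise. We will see that the sign of $Z_T$ predicts the chosen plane, and that $X_T$ approximates the error contributed by $T$. The expectations in the next lemma are not conditioned on $\mathcal A$.

**Lemma 5.** *For large $\ell$ and all $x>0$,*

$$
-\mathbb EX_T\asymp\gamma^2L^{-3/2},\qquad \mathbb EX_T^2\lesssim\gamma^2L^{-3},\qquad
\mathbb P\big(|Z_T|\le x\gamma^2\sqrt L\big)\lesssim x+L^{-1/2}.
$$

*Proof.* The second bound follows from $X_T^2\le(X_T^{(1)})^2+(X_T^{(2)})^2$ and $\mathbb EW(g,t)^2=t\int g^2$.

The increments of $W$ above height $t_T$ are centred and independent of $Z_T$. Since $t_T^\pm\ge t_T$,

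$$\mathbb EX_T=\mathbb E\big[U\mathbf 1_{\{Z_T>0\}}\big],\qquad U=W(\phi_1-\phi_2,t_T).$$

Appendix A shows that $U$ and $Z_T$ have standard deviations of orders $\gamma L^{-3/2}$ and $\gamma^2\sqrt L$, and correlation

$$
\varrho=-\sqrt\omega\,(2-b/\gamma)(1+O(\gamma)).\tag{11}
$$

Thus $-\varrho\asymp\gamma$.

We use the following Berry–Esseen theorem [2]. For a normalized sum of $k$ independent, identically distributed, centred vectors in $\mathbb R^2$ with identity covariance, the probability of any convex set differs from its Gaussian value by at most an absolute constant times $k^{-1/2}$ times the third absolute moment.

Divide $(0,t_T]$ into $\lceil t_T/L\rceil\asymp L$ equal intervals. This writes $(U,Z_T)$ as a sum of independent, identically distributed vectors. Their standardized third moments are bounded. Indeed, each interval contains on average between $1/2$ and one point over $T$, the two functions have supremum norms comparable to their root mean squares on $T$, and $\varrho\to0$.

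The Gaussian approximation therefore has error $O(L^{-1/2})$ on convex sets, which proves the third bound. For the standardized variable $\tilde U$ it gives

$$
\mathbb E\big[\tilde U\mathbf 1_{\{Z_T>0\}}\big]
=\int_0^\infty\big[\mathbb P(\tilde U>u,Z_T>0)-\mathbb P(\tilde U<-u,Z_T>0)\big]\,du
=\frac{\varrho}{\sqrt{2\pi}}+O(L^{-1/4}),
$$

where Chebyshev's inequality is used for $u>L^{1/4}$. Since $\beta<1/4$, the term with $\varrho$ dominates. ∎

*Proof of Theorem 2.* Lemma 4 and (6) give the number of evaluations and $\hat V_K\asymp\gamma^2/N\asymp N^{-1-\beta}$. It remains to evaluate the error.

When $T$ is cut, its level is $t_T+O(\eta L^2)$, and each half holds $(1+O(\eta))t_T/(2L)$ samples. Expanding the empirical standard deviation and using (9),

$$
\hat\sigma_{T_j^\pm}=\sigma_T^\pm\Big[1+\frac{L}{vt_T}W\big((\zeta_j^2-v)\mathbf 1_{T_j^\pm},t_T\big)+O(\eta^{3/2})\Big].
$$

By Lemma 4, at arguments $\sigma_T^\pm(1+O(\eta))$ the derivative $\hat\Phi'$ equals $(\Phi^*_{\tau_T^*})'(\sigma_T^\pm)+O(\gamma\eta)$. Hence the bracket in (7) for the first coordinate, minus that for the second, is

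$$\frac{AL}{2vt_T}Z_T+O(\gamma^2\eta^{3/2}).$$

The coefficient of $Z_T$ has order $1/L$. So the algorithm follows the sign of $Z_T$ unless $|Z_T|\le c''\gamma^2L\eta^{3/2}$, for a deterministic constant $c''$.

These exceptional events are independent across cubes. By Lemma 5, Chernoff's bound and Borel–Cantelli, only $O((L\eta)^{3/2})$ of them occur.

Now consider iteration $K=K_\ell$. By Lemma 4, (6) and (9), a cube cut along coordinate $j$ contributes $X_T^{(j)}+O(\gamma\eta^{3/2}/L)$ to $\hat Q_K-\mu$. An uncut cube contributes, with the same accuracy,

$$X_T^{(0)}=W((f-\mu_T)\mathbf 1_T,t_T^0)/t_T^0.$$

This variable is centred and has variance $O(\gamma^2L^{-3})$. All three variables $X_T^{(j)}$ are $O(\gamma\eta/L)$ by (9). Also, the conditions $\tau_T<K$ and $\tau_T^*<K$ disagree for only $O(\eta L)$ cubes. Adding up the errors,

$$
\hat Q_K-\mu=\sum_{\tau_T^*<K}X_T+\sum_{\tau_T^*\ge K}X_T^{(0)}+O\big(\gamma L^{-3/4}\log^2L\big).\tag{12}
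$$

The summands are independent, since they depend on $\Pi$ over different cubes. Their total variance is $O(\gamma^2L^{-2})$. By Chebyshev's inequality and Borel–Cantelli, their sum is eventually within $\gamma L^{-3/4}$ of its mean.

The first sum has at least $L/2$ terms, so by Lemma 5 this mean is negative and of order $\gamma^2L^{-1/2}\asymp N^{-1/4-\beta}$. It dominates the remainder in (12) because $\beta<1/4$. ∎

For large $N_0$, Theorem 2 has three consequences.

1. The root mean squared error is at least a multiple of $N^{-1/4-\beta}$ along these budgets. Letting $r\to\infty$ shows that the exponent $1/4$ in Theorem 1 is optimal in each dimension $n\ge2$, even if the constant may depend on $f$ and $N_0$.
2. For $n\ge5$ and $r=n-1$, the integrand is the exponential of a linear function and $\beta=1/n$. On $\mathcal A$, the speedup over Monte Carlo computed from $\hat V_K$ grows like $N^{1/n}$. The speedup computed from the mean squared error is $O(N^{2/n-1/2})$ and tends to zero.
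3. On $\mathcal A$, the error exceeds the reported standard error by a factor of order $K^{1/2-\beta}$. Normal confidence intervals of any fixed nominal level therefore have limiting coverage at most $\mathbb P(\mathcal A^c)$.

## 4 Error due to the sample allocation

We now turn to piecewise constant integrands. A stratum in which no variation has been observed receives only its proportional share of samples. This share is meant to reveal features that were missed. The next result shows that it can be too small, even for a straight jump.

**Theorem 3.** *Let $n=2$, $0<\alpha<1$, $0<\delta<1/8$ and $\pi_0>0$. For all sufficiently large $N_0$ there is $c_1>0$ such that the following holds for all large $K$. Let $\varepsilon$ be the power of two in $[K^{-1-\delta},2K^{-1-\delta})$, and let*

$$f(y)=\mathbf 1\{y_1+y_2<1+\varepsilon\}.$$

*Then, with $N=N(K)$ and with probability at least $1-\pi_0$,*

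$$\mu-\hat Q_K\ge c_1N^{-2(1+\delta)/3},\qquad \hat V_K^{1/2}\le N^{-1}\log^2N .$$

*Proof.* Call a dyadic square *diagonal* if two of its vertices lie on $y_1+y_2=1$. Diagonal squares and their halves are *main boxes*. A cut of a main box is *proper* if the box is a square or both new boxes are squares.

Three proper cuts divide a diagonal square into two diagonal squares, a square on which $f=1$, and a *corner square*. There are $2^{i-1}$ corner squares of side $2^{-i}$. If $2^{-i}\ge\varepsilon$, then on each of them $f$ is the indicator of a triangle of area $\varepsilon^2/2$ at the lower left vertex.

We will use the following count. In a corner square of side $s$, at most $1+\varepsilon s/p$ disjoint dyadic boxes of volume $p\ge\varepsilon^2$ meet the triangle. Indeed, each covers an area of at least $\varepsilon\min(\varepsilon,p/s)$ of the $\varepsilon\times\varepsilon$ square containing the triangle.

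*Step 1: concentration.* For $k$ independent, identically distributed observations in $[0,1]$, Theorem 10 of [9] gives $\mathbb P(|\hat\sigma-\sigma|>x)\le2e^{-(k-1)x^2/2}$. Combine this with Bernstein's inequality and a union bound. With probability $1-o(1)$, for all dyadic boxes $R$ with $p_R\ge K^{-3}$, all initial segments of length $k\le K^4$, and all $t\le K^4$,

$$
\begin{gathered}
|\hat\sigma_R-\sigma_R|\lesssim\sqrt{\frac{\log K}{k}},\qquad
|\hat\mu_R-\mu_R|\lesssim\sigma_R\sqrt{\frac{\log K}{k}}+\frac{\log K}{k},\\
\Pi(R\times(0,t])+\log K\asymp p_Rt+\log K .
\end{gathered}\tag{13}
$$

Also with probability $1-o(1)$, no point over the strip $1\le y_1+y_2<1+\varepsilon$ has height below $K^{7/8}$.

We require one more event. For every main box of volume $p\ge K^{-3}$, every initial segment of length at least

$$\min\{c_2(N_0\sqrt p+c/\sqrt p),\,K^{1/5}\}$$

should estimate the standard deviations of the box and its halves to within $10^{-3}$. Here $c_2>0$ depends only on $\alpha$ and is fixed below. There are $O(p^{-1/2})$ main boxes of volume $p$. As in Section 3.2, this event fails with probability at most $\pi_0/2$ for large $N_0$ and $K$. We work on the intersection of these events.

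*Step 2: the stratification.* Let $P$ be the largest volume of a main stratum at iteration $J\le K$. We prove by induction on $J$ that the estimates on main strata and their halves have the accuracy just stated, that main strata are cut properly, and that the stratum $T$ that is cut satisfies

$$
p_T\hat\sigma_T\ge c_0P,\qquad c_0=c_0(\alpha)>0.\tag{14}
$$

Suppose this holds before iteration $J$. As $P$ is nonincreasing, every stratum has volume $\gtrsim P$. The main strata cover the diagonal, so there are $\asymp P^{-1/2}$ of them. In particular, $P\gtrsim J^{-2}\gg\varepsilon^2$.

At most $O(P^{-1/2})$ main boxes have been cut. Every other box that has been cut meets a triangle, by (14). Their number is at most

$$
\sum_i2^i\sum_{c_0P\le p\le4^{-i}}\Big(1+\frac{\varepsilon2^{-i}}p\Big)
\lesssim P^{-1/2}+\varepsilon P^{-1}\log K\lesssim P^{-1/2},
$$

where $p$ runs over powers of two. Hence $P\asymp J^{-2}$, and the main strata contribute $\asymp1/J$ to $\hat m$. For large $K$, these constants depend only on $\alpha$.

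The proportional share gives $N_S+\log K\gtrsim J^2p_S$ for all strata. For the two newest strata this follows from the bound for their parent and (13). A stratum inside a corner square has $p_S\sigma_S\le\varepsilon\sqrt{p_S}$, and so $p_S\hat\sigma_S\lesssim\sqrt{p_S\log K}/J$.

By the count above, the sum of $\sqrt{p_S}$ over the strata meeting the triangle in a corner square of side $s$ is $O(s+\varepsilon sJ)=O(s)$. Summing over the corner squares,

$$
J^{-1}\lesssim\hat m\lesssim J^{-1}\log^{3/2}K.\tag{15}
$$

By (13) and (15), all levels after step 1 are $O(J^3+J^2\log K)$.

If $J\le K^{1/4}$, no sample lies in a triangle, so $\hat m\asymp1/J$. A main stratum of volume $p$ then holds at least $c_2(N_0\sqrt p+c/\sqrt p)$ samples, for a suitable $c_2(\alpha)$. If $J>K^{1/4}$, it holds $\gtrsim J/\log^{3/2}K$ samples, which is more than $K^{1/5}$. In both cases the required accuracy holds, and (15) remains valid after step 1.

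Next we compare the cuts. Measure variances in units of $1/64$, ignoring errors that are smaller than a tenth of a unit. A diagonal square has variance $16$, and either cut gives $(12,12)$. For a half, the proper cut gives $(16,0)$ and the other cut gives $(15,7)$.

By Lemma 1(3), the pair $(16,0)$ gives a variance constant no larger than $(10,6)$ does. The latter pair is smaller in both entries than $(15,7)$ and $(12,12)$. By Lemma 1(1), the proper cut is therefore preferred. For every main stratum $S$, a proper cut reduces $C_\alpha$ by $\gtrsim p_S\hat m$.

On the other hand, any cut of any stratum $T$ reduces $C_\alpha$ by at most $2p_T\hat\sigma_T\hat m/\alpha$. This proves (14) and completes the induction. Since $C_\alpha(\hat{\boldsymbol\sigma})\le\hat m^2/\alpha$, (15) also gives the bound on $\hat V_K$.

*Step 3: abandoned corners.* A corner square of side $2^{-i}$ is created at an iteration $J\asymp2^i$. For $2^i\ge K^{1/2}$, the estimates of Step 2 show that its inherited level $t$ satisfies

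$$
8^i/\log^{3/2}K\lesssim t\le c_38^i\tag{16}
$$

for a constant $c_3$.

Choose $i$ with $8^i\asymp\varepsilon^{-2}$. Since $2^i=o(K)$, all corner squares of this size are created before iteration $K$. Independently for each of them, and with probability bounded away from zero, its triangle has no point below height $c_38^i$.

Such a square starts with $\hat\sigma_S=0$. Its proportional share requires only a level $O(K^2\log K)=o(8^i)$, so it never sees the triangle. By (14) it is never cut. It therefore contributes $-\varepsilon^2/2$ to the error. With probability $1-o(1)$, these squares together contribute at most $-c_4\varepsilon^{4/3}$, for some $c_4>0$.

*Step 4: the other strata do not compensate.* First consider strata with $\hat\sigma_S>0$ at the start of iteration $K$, and let $\hat\sigma_S$ and $\hat m$ denote the values at that time. Nonconstant binary data of length $k$ have empirical variance at least $1/k$. So (13) gives $\sigma_S\lesssim\hat\sigma_S\sqrt{\log K}$, and the final error of the stratum mean is $O(\hat\sigma_S\log K/\sqrt{N_S})$.

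Since $N_S\ge\alpha Np_S\hat\sigma_S/\hat m$, the Cauchy–Schwarz inequality bounds the total contribution of these strata by

$$O\big(\hat m\sqrt{K/N}\log K\big)=O(K^{-3/2}\log^3K)=o(\varepsilon^{4/3}).$$

The last step uses $\delta<1/8$.

Among the remaining strata, only those inside corner squares can have an error. Suppose that such a stratum has final level above $K^2\log^2K$. By (13) and $p_S\gtrsim K^{-2}$, it holds $\gtrsim p_SK^2\log^2K$ samples, far more than its proportional share. It thus received none in iteration $K$, and all its values are equal. They cannot all be one, by (13) and $\mu_S=o(1)$. Its error is therefore nonpositive.

If the final level is at most $K^2\log^2K$, then (16) places the stratum in a corner square with $2^i\le K^{2/3}\log^2K$. The triangles of these squares have total area $O(\varepsilon^2K^{2/3}\log^2K)$. By Markov's inequality, with probability $1-o(1)$ they contain at most $\varepsilon^2K^{8/3}\log^5K$ points below height $K^2\log^2K$.

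Each such point has weight $p_S/N_S\le1/((1-\alpha)N)$. Their total contribution is $O(\varepsilon^2K^{2/3}\log^5K)=o(\varepsilon^{4/3})$.

Altogether, $\mu-\hat Q_K\gtrsim\varepsilon^{4/3}\asymp N^{-2(1+\delta)/3}$. ∎

For comparison, place one uniform sample in each of $N$ equal squares. A line cuts $O(\sqrt N)$ of them, so the root mean squared error is $O(N^{-3/4})$ uniformly over all half-planes. Since $2(1+\delta)/3<3/4$, the worst-case error of Algorithm 1 over half-planes is larger by a power of $N$ than that of this nonadaptive rule.

## 5 Separating adaptation from estimation

The bias disappears if the samples used for estimation do not influence any decision. This is the idea behind honest trees [1, 6] and the two-stage method of [5]. It remains possible to pass samples on from parent strata to their halves.

**Lemma 6.** *Let $f\in L^2$ and $\alpha<1$. Alongside Algorithm 1, keep a second, independent set of samples, which is filled to the same targets and inherited in the same way. Given the run of Algorithm 1, the stratified mean of the second set is unbiased, with variance at most*

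$$\sum_{S\in\mathcal S_K}\frac{p_S^2\sigma_S^2}{N(K)\hat q_S}\le\frac{\operatorname{Var}(Q)}{(1-\alpha)N(K)}.$$

*Proof.* Condition on the run, and on the heights of the points of the second Poisson process over each final stratum. Every earlier stratum is a union of final ones, so all sample sizes are now determined. The sample positions remain independent and uniform in the final strata. This gives unbiasedness and the first bound. The second follows from $\hat q_S\ge(1-\alpha)p_S$ and the law of total variance. ∎

For the integrands of Theorem 2, this variance is $O(N^{-1-\beta})$ on $\mathcal A$. The second set of samples therefore attains the order of accuracy that Algorithm 1 reports.

## 6 Conclusions

Recycling samples changes the worst-case convergence exponent of greedy adaptive stratification. On bounded integrands, and for $\alpha<1$, the exponent is $1/4$, compared with $1/2$ for Monte Carlo sampling. No value of the hybrid parameter prevents convergence slower than Monte Carlo, and smoothness does not prevent it in five or more dimensions. For jumps, the proportional share of the allocation does not ensure that the reported standard error has the right order.

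These results are asymptotic and concern unfavourable integrands. Theorem 2 uses an exact tie between two inputs and a small parameter $a$, and the half-plane in Theorem 3 depends on the budget. We have not estimated the budgets at which the effects become visible, and we make no claim about the test problems in [12]. For simplex stratifications we have proved only the upper bound. The exact rate for a fixed curved discontinuity remains open.

## Appendix A. Derivation of the correlation

Expectations here refer to the uniform law on the cube $T$. Put

$$H_0=\xi^2+\gamma^2(1+\xi)^2-v,\qquad H_1=2\gamma\xi(1+\xi).$$

Then $\zeta_1^2-v=H_0+x_2H_1$ and $\zeta_2^2-v=H_0+x_1H_1$. Substitution in (10) gives the exact identities

$$
\psi=(x_1-x_2)(H_1-hH_0),\qquad
\phi_1-\phi_2=-B(x_1-x_2)\big(\gamma+(\gamma-b)\xi\big).
$$

We have $\mathbb E(x_1-x_2)^2=2$, and

$$
\mathbb EH_0=0,\qquad \mathbb EH_1=2\gamma\omega,\qquad
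\mathbb E\xi H_1=2\gamma\omega+O(\gamma^4),\qquad \mathbb E\xi H_0=O(\gamma^3).
$$

Since $h=O(\gamma)$, $0\le b\le\gamma$ and $\omega\asymp\gamma^2$, it follows that, up to factors $1+O(\gamma)$,

$$
\mathbb E\psi^2=8\gamma^2\omega,\qquad
\mathbb E(\phi_1-\phi_2)^2=2B^2\gamma^2,\qquad
\mathbb E\,\psi(\phi_1-\phi_2)=-4B\gamma\omega(2\gamma-b).
$$

The covariance matrix of $(Z_T,U)$ is obtained by multiplying these moments by $t_T/L\asymp L$. This gives the standard deviations used in Lemma 5 and the correlation (11).
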